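# Preconditioning Kernel Ridge Regression with Fewer Random Features than the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features can be used to precondition the linear system of kernel ridge regression. For the polynomial kernel of degree $q$, Avron, Clarkson and Woodruff obtained a constant condition number from $O(3^q s_\lambda^2)$ features, where $s_\lambda$ is the statistical dimension. Later sketches reduced this to $O(s_\lambda)$, which is optimal for the usual preconditioner, a low-rank matrix plus a multiple of the identity. We show that the same features can be used more economically. It suffices to take their number proportional to the *local* statistical dimension, plus a logarithm. This is the largest statistical dimension of the data within an angle $\tilde O(q^{-1/2})$ of one training point. It never exceeds $s_\lambda$, and it can be polylogarithmic when $s_\lambda=\Omega(n)$. The result holds for arbitrary data in any dimension, and the angle is optimal up to a nearly logarithmic factor. The proof rests on a dimension-free domain decomposition theorem for regularized kernel matrices. That theorem also covers the Gaussian kernel, and it improves the best known running time for solving these systems to high accuracy.

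## 1 Introduction

Given examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and a parameter $\lambda>0$, *Kernel Ridge Regression (KRR)* obtains the coefficients of its model from the system

$$(K+\lambda I)c=y, \tag{1}$$

where $K$ is the kernel matrix. Our main subject is the polynomial kernel, $K_{il}=(x_i^Tx_l)^q$. As the system is dense and often badly conditioned, a natural solver is Preconditioned Conjugate Gradients (PCG).

Avron, Clarkson and Woodruff [2] precondition (1) by $ZZ^T+\lambda I$, where row $i$ of $Z\in\mathbb R^{n\times s}$ holds $s$ random features of $x_i$. Write $s_\lambda(K)=\operatorname{Tr}((K+\lambda I)^{-1}K)$ for the *statistical dimension*. Their main theorem states that $s\ge 4(2+3^q)s_\lambda(K)^2/\delta$ TensorSketch features give condition number at most 3 with probability $1-\delta$. PCG then reaches relative error $\epsilon$ in $\lceil\frac{\sqrt3}{2}\ln(2/\epsilon)\rceil$ iterations.

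Ahle et al. [1] reduced the number of features to $\tilde O(q^4s_\lambda)$, and a further Gaussian projection [7] brings it to $O(s_\lambda+\ln(1/\delta))$. For preconditioners of this form, $\Omega(s_\lambda)$ features are necessary in the worst case. This is a serious obstacle at high degree, where $s_\lambda$ can be comparable to $n$ even for data on a circle.

### 1.1 Contributions

We keep the matrix $Z$ and change the way it is inverted. We cover the data by overlapping patches, invert the restriction of $ZZ^T+\lambda I$ to each patch, and add the results with carefully chosen weights. Theorem 3 shows that the conclusion of [2] then holds with $s_\lambda$ replaced by a local quantity $s_\lambda^{\rm loc}\le s_\lambda$.

| Method | Features sufficient for constant condition number |
|---|---|
| Avron, Clarkson and Woodruff [2] | $O(3^qs_\lambda^2/\delta)$ |
| Ahle et al. [1] | $\tilde O(q^4s_\lambda)$ |
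| Leverage score sampling [15, 21] | $\tilde O(s_\lambda)$ |
| [1] followed by a Gaussian projection [7] | $O(s_\lambda+\ln(1/\delta))$ |
| **Theorem 3** | $O(s_\lambda^{\rm loc}+\ln(n/\delta))$ |

As in [2], the preconditioner takes $O(ns^2)$ operations to factor and $O(ns)$ to apply. We prove three further results.

- **Decomposition.** The inverse of $K+\lambda I$ is within a factor 1.1 of a weighted sum of inverses on patches (Theorem 8). There is no assumption on the dimension, spacing or distribution of the points.
- **Running time.** Suppose $K$ has $k$ eigenvalues above $\lambda$. The solver of Dereziński and Sidford [8] takes $\tilde O(n^2+k^\omega)$ time. We obtain $\tilde O(n^2+k\,k_{\rm loc}^{\omega-1})$, where $k_{\rm loc}\le k$ is the corresponding local count (Theorem 11).
- **Lower bounds.** On some data sets polylogarithmically many features suffice for our method, while every preconditioner $ZZ^T+\mu I$ needs $\Omega(n)$. The patch radius is also nearly optimal (Theorem 12).

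The gain requires the degree to exceed a polylogarithmic threshold. Below it there is a single patch, and the method coincides with the fourth row of the table. The feature map is oblivious, but the patches depend on the data.

### 1.2 Related Work

Work on polynomial sketches after [1] has reduced the time needed to compute features [17, 21] and sharpened the analysis of Khatri–Rao embeddings [4]. These results approximate the whole kernel matrix by one low-rank matrix, so the lower bound of Theorem 12 applies to them.

Weighted sums of local inverses are standard in domain decomposition, and the last step in our proof of Theorem 8 is the usual abstract Schwarz argument [18]. Such methods have been applied to radial basis function interpolation [3, 19, 22]. Vitale et al. [20] combine disjoint blocks with sketching for Nyström KRR, and others combine low-rank and sparse inverse factors [9, 23]. Schäfer, Sullivan and Owhadi [16] prove localization for Green's functions of elliptic operators, with bounds that depend on the dimension. We know of no earlier constant bound on the condition number for polynomial or Gaussian kernels that uses patches of polylogarithmic radius (in units of the kernel's length scale) and holds for arbitrary data in arbitrary dimension.

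Effective dimensions of cells appear in the statistical analysis of partitioned KRR [6, 14]. Those methods fit a separate estimator in each cell, whereas we solve (1) itself.

Our patches use the exponential shifts of Miller, Peng and Xu [13]. Our analysis uses product features in the style of Kar and Karnick [10], and the standard notion of a multiplier of a reproducing kernel space [5].

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

For a positive semidefinite (PSD) matrix $B$, let $\|v\|_B^2=v^TBv$, and let $B_S$ be its principal submatrix on $S\subseteq[n]$. Objects indexed by $S$ are extended by zeros when necessary. We regard vectors as functions on $[n]$, so products and scalar functions of vectors are entrywise. Entrywise powers of a matrix are written $B^{\circ p}$.

We assume that $n\ge2$ and that no $x_i$ is zero, since a zero point gives a decoupled equation. Set

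$$u_i=x_i/\|x_i\|,\qquad G_{il}=u_i^Tu_l,\qquad W=\operatorname{diag}(\|x_i\|^q),\qquad A=K+\lambda I,$$

so that $K=WG^{\circ q}W$. The distance between two points is the sine of their angle:

$$\operatorname{dist}(i,l)=\sqrt{1-G_{il}^2}=\|u_iu_i^T-u_lu_l^T\|_F/\sqrt2 .$$

It satisfies the triangle inequality. Let $B(a,t)=\{i:\operatorname{dist}(i,a)\le t\}$, and put

$$N=100n\,(1+\operatorname{Tr}(K)/\lambda),\qquad L=\ln N>5.$$

We work in exact arithmetic, with unit cost for elementary functions. In our results $\tilde O$ hides powers of $L$ and $\ln(d/\delta)$, and $\omega$ is the matrix multiplication exponent.

### 2.2 Random Feature Maps

We use two published results.

**(F1)** [1, Theorem 3]. For $\mu\ge1$ there is a random $\Pi\in\mathbb R^{m\times d^q}$, with $m=q^4\mu\operatorname{polylog}(nd)$, that has the following property. For every $V\in\mathbb R^{n\times d^q}$ and every $\lambda$ with $s_\lambda(VV^T)\le\mu$, with probability $1-1/\operatorname{poly}(n)$,
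$$0.9(VV^T+\lambda I)\preceq V\Pi^T\Pi V^T+\lambda I\preceq1.1(VV^T+\lambda I).$$
Computing $\Pi x^{\otimes q}$ takes $(qm+q^5\operatorname{nnz}(x))\operatorname{polylog}(nd)$ time per point.

**(F2)** [7]. Let $\Omega$ have $s\ge C'(\mu+\ln(1/\delta))/\nu^2$ rows and independent $N(0,1/s)$ entries, where $C'$ is an absolute constant. For every fixed $Y$, with probability $1-\delta$,
$$\|Y\Omega^T\Omega Y^T-YY^T\|_2\le\nu(\|Y\|_2^2+\|Y\|_F^2/\mu).$$

Their combination is routine.

**Lemma 1.** *There is an absolute constant $C$ such that, for $s\ge C\ln(2/\delta)$, some data-oblivious random $\Phi\in\mathbb R^{s\times d^q}$ has the following property. For every $V$ with at most $n$ rows and $s_\lambda(VV^T)\le s/C$, with probability at least $1-\delta$,*
$$0.8(VV^T+\lambda I)\preceq V\Phi^T\Phi V^T+\lambda I\preceq1.2(VV^T+\lambda I).$$
*The feature vector $\varphi(x)=\Phi x^{\otimes q}$ costs $\operatorname{poly}(q,\ln(nd/\delta))(\operatorname{nnz}(x)+s^2)$ operations.*

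*Proof.* Take $\Phi=\Omega\Pi$ with $\mu=\lceil s/C\rceil$. By padding with zero rows, we may assume that (F1) fails with probability at most $\delta/(2n+2)$. Let $Q=(VV^T+\lambda I)^{-1/2}V$ and $Y=Q\Pi^T$. Then $\|Q\|_2\le1$ and $\|Q\|_F^2\le\mu$.

By (F1), $\|YY^T-QQ^T\|_2\le0.1$. Apply (F1) also to each nonzero row $v$ of $Q$, with regularization $\|v\|^2$. This gives $\|\Pi v\|^2\le1.2\|v\|^2$, so $\|Y\|_F^2\le1.2\mu$. Now (F2), with $\nu=1/23$ and failure probability $\delta/2$, yields $\|Q\Phi^T\Phi Q^T-QQ^T\|_2\le0.2$. This is the claim. ∎

### 2.3 The Local Statistical Dimension

**Definition 1.** Let $\theta=C_0\ln(8n)\,\ln L\,\sqrt{L/q}$, where $C_0$ is the absolute constant fixed in Section 3.1. The *local statistical dimension* is
$$s_\lambda^{\rm loc}(K)=\max_{a\in[n]}s_\lambda\big(K_{B(a,\theta)}\big).$$

By eigenvalue interlacing, $s_\lambda(K_S)$ is monotone in $S$. In particular $s^{\rm loc}_\lambda(K)\le s_\lambda(K)$.

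We often expand the kernel around a point $a$. Write $\alpha_i=G_{ia}$ and $u_i^\perp=u_i-\alpha_iu_a$. When $\alpha_i\ne0$, also write $z_i=u_i^\perp/\alpha_i$.

**Lemma 2.** *For every positive integer $p$,*
$$G^{\circ p}=\sum_{k=0}^p\binom pkR_k,\qquad (R_k)_{il}=(\alpha_i\alpha_l)^{p-k}\langle u_i^\perp,u_l^\perp\rangle^k,$$
*and each $R_k$ is PSD. If $i\in B(a,t)$ and $J\ge8pt^2$ is a positive integer, then $\sum_{k\ge J}\binom pk(R_k)_{ii}\le e^{-J}$.*

*Proof.* The identity is the binomial theorem, and each $R_k$ is a Gram matrix. The last sum is the probability that a binomial variable with parameters $p$ and $\operatorname{dist}(i,a)^2$ is at least $J$. This is at most $(ept^2/J)^J\le e^{-J}$. ∎

As an illustration, suppose that each ball $B(a,\theta)$ is covered by $b$ subspaces of dimension $d_0$, which may vary from ball to ball. Take $p=q$ and $J=\lceil8q\theta^2\rceil=\operatorname{poly}(L)$. On the ball, the terms with $k<J$ have total rank at most $bJ^{d_0}$, and the others contribute trace at most $\lambda$ to $K$. Hence $s_\lambda^{\rm loc}\le bJ^{d_0}+1$, whatever the degree and the ambient dimension.

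## 3 Localized Random Features Preconditioning

### 3.1 Algorithm

We construct weights $\chi_j:[n]\to[0,1]$ with $\sum_j\chi_j^2=1$. The *patch* $S_j$ is the support of $\chi_j$, and $D_j=\operatorname{diag}(\chi_j)$. Let $Z_j$ consist of the rows of $Z$ indexed by $S_j$. Our approximation to $A^{-1}$ is

$$M=\sum_jD_j\,(Z_jZ_j^T+\lambda I)^{-1}D_j . \tag{2}$$

The parameters are

$$\eta=10^{-4},\quad h=30\sqrt{L/q},\quad \beta=5\ln L,\quad \Lambda=\beta\ln(8n),\quad \rho=30\Lambda h/\eta,\quad \theta=4\rho .$$

The last equation fixes $C_0$. If $\theta\ge1$, we use the single weight $\chi_1\equiv1$.

Otherwise, choose an even integer $m\in[4\Lambda/\rho^2,5\Lambda/\rho^2]$, and draw independent exponential variables $E_1,\dots,E_n$ of mean one. Define

$$f_j(i)=e^{\beta E_j}G_{ij}^m,\qquad F=\sum_jf_j,\qquad t_j=f_j/F,$$

$$\psi_j=\begin{cases}\sqrt{t_j}\,\exp\!\big(-1/(L^3t_j)\big)&\text{where }t_j\ge L^{-5},\\0&\text{elsewhere,}\end{cases}\qquad \Psi=\sum_j\psi_j^2,\qquad \chi_j=\frac{\psi_j}{\sqrt\Psi}. \tag{3}$$

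The exponential factor makes $\psi_j$ negligible before it is cut off. We accept the draw if

$$\max_jE_j\le\ln(8n),\qquad \sum_j|S_j|\le12n,\qquad \min_i\Psi(i)\ge1/9. \tag{4}$$

> **Algorithm 1.**
> 1. Compute $G$ and $K$.
> 2. If $\theta\ge1$, set $\chi_1\equiv1$. Otherwise draw the weights (3) until (4) holds.
> 3. Independently draw $\varphi$ from Lemma 1, with failure probability $\delta/n$. Let $Z$ have rows $\varphi(x_i)^T$.
> 4. Factor $Z_jZ_j^T+\lambda I$ for every nonempty patch, using the Woodbury formula if $|S_j|>s$.
> 5. Run PCG on (1), applying $M$ to each residual.

A draw in step 2 costs $O(n^2)$, and at most two draws are needed in expectation (Lemma 4). Since $\sum_j|S_j|\le12n$, step 4 costs $O(ns^2)$, and $M$ needs $O(ns)$ memory and $O(ns)$ operations per application. The cost of step 3 is treated in Section 4.

### 3.2 Analysis

**Theorem 3.** *Let $K$ be the kernel matrix of $(x^Tz)^q$ on any $n$ points of $\mathbb R^d$. Let $\lambda>0$ and $\epsilon,\delta\in(0,1)$, and suppose that*
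$$s\ge C\big(s_\lambda^{\rm loc}(K)+\ln(2n/\delta)\big).$$
*Then, with probability at least $1-\delta$, the ratio of the extreme eigenvalues of $MA$ is at most 3. In that case PCG, started from zero and run for*
$$T=\Big\lceil\tfrac{\sqrt3}{2}\ln(2/\epsilon)\Big\rceil$$
*iterations, returns $\tilde c$ with $\|\tilde c-c\|_A\le\epsilon\|c\|_A$.*

*Remark.* One feature map serves all patches, so $s$ is the total number of features. The matrix $ZZ^T+\lambda I$ may be a very poor approximation of $A$, because only its restrictions to patches are used.

*Remark.* The kernel $(x^Tz+b)^q$ with $b>0$ is covered by appending the coordinate $\sqrt b$ to each point.

The plan is to write $K$, up to a small error, as an average of PSD matrices supported on balls much smaller than the patches. On each such ball, multiplication by $\chi_j$ turns out to act almost like multiplication by a constant.

Until Theorem 8 we assume $\theta<1$. We set
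$$r=\sqrt{27L/q},\qquad B_a=B(a,r).$$
Thus $r\le h\le\rho/2$, $\rho<1/4$, $q\ge1000L$ and $\Lambda\ge8\ln(8n)$.

**Lemma 4.** *A draw satisfies (4) with probability at least $1/2$. In that case $S_j\subseteq B(j,\rho)$ for every $j$.*

*Proof.* Fix $i$. For an integer $b\ge1$, let $\nu_b$ count the indices $j$ with $f_j(i)\ge L^{-5b}\max_lf_l(i)$. For every integer $k\ge0$,
$$\Pr[\nu_b>k]\le(1-e^{-b})^k. \tag{5}$$
This is the memorylessness argument of [12, 13], which we recall. Ignore the indices with $G_{ij}=0$, and assume that more than $k$ remain. The numbers $\beta^{-1}\ln f_j(i)$ are independent shifted exponentials. Condition on the index and value $v$ of the $(k+1)$-st largest, and on the set of the $k$ larger ones. Each of those exceeds $v+b$ independently with probability at least $e^{-b}$. If one of them does, then $\nu_b\le k$. This proves (5).

The point $i$ belongs to at most $\nu_1$ patches, and $\mathbb E\nu_1\le e$ by (5). So the second condition in (4) fails with probability at most $e/12$. The first fails with probability at most $1/8$.

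Also by (5), $\Pr[\nu_b>bLe^b]\le eN^{-b}$. Thus, except with probability $en/(N-1)<0.03$, we have $\nu_b\le bLe^b$ for all $i$ and $b$. On that event,
$$\sum_{j:\,t_j(i)<L^{-3}}t_j(i)\le\nu_1L^{-3}+\sum_{b\ge1}\nu_{b+1}L^{-5b}\le\frac e{L^2}+\frac{3e^2}{L^4}<0.15 .$$
The remaining indices satisfy $\psi_j(i)^2\ge e^{-2}t_j(i)$, so $\Psi(i)\ge0.85e^{-2}>1/9$. The three failure probabilities sum to less than $1/2$.

Finally, $F(i)\ge f_i(i)\ge1$. If $\operatorname{dist}(i,j)>\rho$, then $t_j(i)\le e^{\Lambda-m\rho^2/2}\le e^{-\Lambda}<L^{-5}$, and so $i\notin S_j$. ∎

We now localize the kernel. Put $p=\lceil q/2\rceil$ and
$$H=G^{\circ p}+N^{-2}I .$$
Let $g_1,\dots,g_{q-p}$ be independent standard Gaussian vectors, and set $\gamma(i)=\prod_b g_b^Tu_i$. Let $a^*$ be the first index maximizing $|\gamma|$. Let $\bar\gamma$ equal $\gamma$ on $B_{a^*}$ and zero elsewhere. Define a PSD matrix $\bar K$ by
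$$\|v\|_{\bar K}^2=\mathbb E\,\|\bar\gamma\,Wv\|_H^2 . \tag{6}$$
These objects appear only in the analysis. A product of many Gaussians is heavy-tailed, which makes it a poor random feature. Here this helps, because almost all of its mass lies in one small ball.

**Lemma 5.** *For every $i$,*
$$\mathbb E\big[\gamma(i)^2\,\mathbf 1\{i\notin B_{a^*}\}\big]\le nN^{-3}. \tag{7}$$
*Moreover, $\bar A=\bar K+\lambda I$ satisfies $0.99\|v\|_A\le\|v\|_{\bar A}\le1.01\|v\|_A$ for all $v$.*

*Proof.* Standard normal variables $X,Y$ with correlation $t$ satisfy
$$\mathbb E|XY|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$
The derivative of the right side is $\frac2\pi\arcsin t$. The right side is therefore a power series in $t^2$ with nonnegative coefficients, and hence convex in $t^2$. It follows that
$$\mathbb E|XY|\le\tfrac2\pi+(1-\tfrac2\pi)t^2\le e^{-(1-t^2)/3}.$$
Since $q-p\ge q/3$, we get $\mathbb E|\gamma(i)\gamma(l)|\le e^{-qr^2/9}=N^{-3}$ whenever $\operatorname{dist}(i,l)>r$. If $i\notin B_{a^*}$, then
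$$\gamma(i)^2\le|\gamma(i)\gamma(a^*)|\le\sum_{l:\,\operatorname{dist}(i,l)>r}|\gamma(i)\gamma(l)|.$$
This proves (7).

Because $\mathbb E\gamma\gamma^T=G^{\circ(q-p)}$, we have $\|v\|_K^2=\mathbb E\|\gamma\,Wv\|^2_{G^{\circ p}}$. We use the triangle inequality in $L^2$, together with (7), $\|G^{\circ p}\|_2\le n$ and $\mathbb E\bar\gamma(i)^2\le1$, to obtain
$$\big|\|v\|_{\bar K}-\|v\|_K\big|\le(nN^{-3/2}+N^{-1})\|Wv\|\le0.01\sqrt\lambda\,\|v\|.$$
The last step uses $\|W\|_2^2\le\operatorname{Tr}K\le\lambda N/(100n)$. The second assertion follows. ∎

**Definition 2.** The *multiplier norm* of a function $f$ on $B_a$ is
$$\|f\|_a=\max\big\{\|fv\|_H/\|v\|_H:\ v\ne0\text{ supported on }B_a\big\}.$$

This is an operator norm. It is submultiplicative and has $\|1\|_a=1$, so power series can be bounded term by term. The eigenvalues of $H$ lie in $[N^{-2},N]$, which gives
$$\max_{B_a}|f|\le\|f\|_a\le N^{3/2}\max_{B_a}|f|. \tag{8}$$

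Linear functions of the coordinates $z_i$ around $a$ satisfy a much better bound, in which the dimension does not appear.

**Lemma 6.** *For $w\in\mathbb R^d$, the function $\ell(i)=w^Tz_i$ satisfies $\|\ell\|_a\le h\|w\|$.*

*Proof.* Assume $\|w\|=1$, restrict all matrices to $B_a$, and let $D=\operatorname{diag}(\ell)$. We have $\ell(i)^2\le\|z_i\|^2\le2r^2$ and $(R_k)_{il}=(\alpha_i\alpha_l)^p\langle z_i,z_l\rangle^k$. The matrix with entries $\langle z_i,z_l\rangle-\ell(i)\ell(l)$ is PSD. By the Schur product theorem, $DR_kD\preceq R_{k+1}$ for $k<p$.

Let $J=\lceil216L\rceil$, so that $8pr^2\le J\le q/4$. For $k<J$,
$$\binom pk\Big/\binom p{k+1}=\frac{k+1}{p-k}\le\frac{4J}q\le h^2 .$$
By Lemma 2, the terms with $k\ge J$ have total trace at most $ne^{-J}\le N^{-2}$. Hence
$$DHD\preceq h^2G^{\circ p}+4r^2N^{-2}I\preceq h^2H.\qquad∎$$

The next lemma is the central estimate. The normalization in $t_j=f_j/F$ cancels a common factor $\alpha_i^m$, which Lemma 6 does not control. What remains is built entirely from linear functions.

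**Lemma 7.** *Suppose (4) holds. Then for every $a$,*
$$\sum_j\|\chi_j\|_a^2\le1.02,$$
*and at most $2L^5$ patches meet $B_a$.*

*Proof.* All functions are restricted to $B_a$. Put $d_j=\operatorname{dist}(a,j)$ and $\ell_j(i)=\langle u_j^\perp,z_i\rangle$. Then $G_{ij}=\alpha_i(G_{aj}+\ell_j(i))$, and $\|\ell_j\|_a\le hd_j$ by Lemma 6. Therefore
$$t_j=\tilde f_j/\tilde F,\qquad\text{where}\quad \tilde f_j=e^{\beta E_j}(G_{aj}+\ell_j)^m,\quad \tilde F=\sum_j\tilde f_j .$$
Note that $\tilde f_j(a)=f_j(a)$. Call $j$ *near* if $d_j\le2\rho$, and *far* otherwise.

*Step 1: the ratios $t_j$.* For near $j$ we have $|G_{aj}|\ge\sqrt3/2$, so $\|\ell_j/G_{aj}\|_a\le3h\rho\le1/2$. The series for the logarithm gives
$$\big\|\ln(\tilde f_j/f_j(a))\big\|_a\le6mh\rho\le30\Lambda h/\rho=\eta .$$
For far $j$ we have $h\le d_j/4$, so
$$\|\tilde f_j\|_a\le e^\Lambda(1-d_j^2/2+hd_j)^m\le e^{\Lambda-md_j^2/4}\le e^{-3\Lambda}.$$
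Summing over $j$ and using $F(a)\ge1$,
$$\|\tilde F/F(a)-1\|_a\le e^\eta-1+2ne^{-3\Lambda}\le2\eta .$$
Thus $\|\ln(\tilde F/F(a))\|_a\le3\eta$. For every near $j$ we conclude that
$$t_j=t_j(a)\,e^{\xi_j},\qquad\|\xi_j\|_a\le4\eta. \tag{9}$$

Far patches miss $B_a$, by Lemma 4 and $r\le\rho$. If a near patch meets $B_a$, then $t_j(a)\ge e^{-4\eta}L^{-5}$ by (8) and (9). Since $\sum_jt_j(a)=1$, at most $2L^5$ patches meet $B_a$.

*Step 2: the functions $\psi_j$.* Let $j$ be near. Let $\psi_j^0=\sqrt{t_j}\exp(-1/(L^3t_j))$ be the function in (3) without the cutoff, and put $b=1/(L^3t_j(a))$. By (9),
$$\psi_j^0=\sqrt{t_j(a)}\,e^{-b}\exp\!\big(\xi_j/2-b(e^{-\xi_j}-1)\big).$$
The argument of the last exponential has norm at most $5\eta(1+b)$. By convexity, $e^{5\eta x}-1\le5\eta e^x$ for $x\ge0$. Hence
$$\|\psi_j^0-\psi_j^0(a)\|_a\le\sqrt{t_j(a)}\,e^{-b}\big(e^{5\eta(1+b)}-1\big)\le14\eta\sqrt{t_j(a)} .$$

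The cutoff changes each value by at most $e^{-L^2}\le N^{-5}$. By (8),
$$\varepsilon_j:=\|\psi_j-\psi_j(a)\|_a\le14\eta\sqrt{t_j(a)}+2N^{-7/2}.$$
For far $j$ we have $\varepsilon_j=0$. As $\Psi(a)\ge1/9$,
$$\Big(\sum_j\varepsilon_j^2\Big)^{1/2}\le15\eta\le0.0045\sqrt{\Psi(a)} .$$

*Step 3: normalization.* By Cauchy–Schwarz, $\sum_j(2\psi_j(a)\varepsilon_j+\varepsilon_j^2)\le0.0091\,\Psi(a)$. This gives both
$$\sum_j\|\psi_j\|_a^2\le1.0091\,\Psi(a)\qquad\text{and}\qquad\|\Psi/\Psi(a)-1\|_a\le0.0091 .$$
The binomial series then yields $\|\Psi^{-1/2}\|_a^2\le1/(0.9909\,\Psi(a))$. Therefore $\sum_j\|\chi_j\|_a^2\le1.0091/0.9909<1.02$. ∎

**Theorem 8.** *For all vectors $v,v_1,v_2,\dots$, the weights of Algorithm 1 satisfy*
$$\sum_j\|D_jv\|_A^2\le1.1\|v\|_A^2,\qquad\Big\|\sum_jD_jv_j\Big\|_A^2\le1.1\sum_j\|v_j\|_A^2 . \tag{10}$$
*Consequently, $M_0=\sum_jD_j(A_{S_j})^{-1}D_j$ satisfies*
$$\tfrac1{1.1}A^{-1}\preceq M_0\preceq1.1A^{-1}. \tag{11}$$

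*Proof.* The case $\theta\ge1$ is trivial, so assume $\theta<1$.

Suppose first that all the vectors are supported on one ball $B_a$. Then both inequalities in (10) hold for the norm $\|\cdot\|_H$, with constant 1.02. The first is immediate from Lemma 7. The second follows from Lemma 7, the triangle inequality and Cauchy–Schwarz.

For general vectors, apply this to $\bar\gamma Wv$ and $\bar\gamma Wv_j$, which are supported on $B_{a^*}$, and take expectations. Since diagonal matrices commute, (6) gives both inequalities for $\|\cdot\|_{\bar K}$ with constant 1.02. They hold for the Euclidean norm with constant 1, because $\sum_jD_j^2=I$. They therefore hold for $\bar A$ with constant 1.02. By Lemma 5 they hold for $A$ with constant $1.02(1.01/0.99)^2<1.1$.

To prove (11), fix $w$. Let $v=A^{-1}w$ and $v_j=(A_{S_j})^{-1}D_jw$, so that $w^TM_0w=\sum_j\|v_j\|_A^2$. Each $D_jv$ is supported on $S_j$, so Cauchy–Schwarz and the first inequality in (10) give
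$$w^TA^{-1}w=\sum_j(D_jw)^T(D_jv)\le(w^TM_0w)^{1/2}(1.1\,w^TA^{-1}w)^{1/2}.$$
The second inequality in (10) gives
$$w^TM_0w=w^T\sum_jD_jv_j\le(w^TA^{-1}w)^{1/2}(1.1\,w^TM_0w)^{1/2}.\qquad∎$$

*Proof of Theorem 3.* Condition on the weights. Each patch lies in a ball of radius $\theta$, so $s_\lambda(K_{S_j})\le s_\lambda^{\rm loc}(K)$. Apply Lemma 1 to the matrix with rows $x_i^{\otimes q}$, $i\in S_j$, and take a union bound over at most $n$ patches. With probability at least $1-\delta$,
$$0.8A_{S_j}\preceq Z_jZ_j^T+\lambda I\preceq1.2A_{S_j}\quad\text{for all }j. \tag{12}$$
Then $M_0/1.2\preceq M\preceq M_0/0.8$. By (11), the condition number is at most $1.1^2\cdot1.5<3$. PCG with condition number $\kappa$ reaches relative $A$-norm error $\epsilon$ within $\lceil\frac12\sqrt\kappa\ln(2/\epsilon)\rceil$ iterations [11]. ∎

### 3.3 Other Kernels and Feature Maps

Neither $d$ nor $q$ affects the constants in Theorem 8, and the weights are computed from $G$ and $L$ alone. This lets us treat other kernels.

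Write a kernel matrix as $K=W\hat KW$, with $W$ diagonal and $\hat K_{ii}=1$. Call it *infinitely divisible* if $\hat K$ has positive entries and $\hat K^{\circ1/q}$ is PSD for every positive integer $q$. The Gaussian, Laplace and rational quadratic kernels have this property.

**Corollary 9.** *Let $K$ be infinitely divisible, and let $R=C_0^2L\ln^2(8n)\ln^2L$. In $O(n^2)$ expected time one can find weights satisfying (10) and (11), with $\sum_j|S_j|\le12n$ and*
$$S_j\subseteq\{i:\hat K_{ij}\ge e^{-R}\}.$$
*Any matrices $Z_j$ satisfying (12) then give the convergence guarantee of Theorem 3.*

*Proof.* Take an integer $q\ge2R$ and let $G=\hat K^{\circ1/q}$. This is the Gram matrix of some unit vectors, so $K$ is a polynomial kernel matrix of degree $q$, with $\theta^2=R/q\le1/2$. If $\operatorname{dist}(i,j)\le\theta$, then $\hat K_{ij}\ge(1-\theta^2)^{q/2}\ge e^{-R}$. Now apply Lemma 4, Theorem 8 and the last part of the proof of Theorem 3. ∎

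For the Gaussian kernel $\exp(-\|x-z\|^2/2\sigma^2)$, each patch has radius at most $\sigma\sqrt{2R}$. On data of radius $\sigma b$, the Gaussian sketch of [1, Theorem 5] achieves a constant-factor spectral approximation with $\tilde O((b^2+L)^5s_\lambda)$ features. We apply it to each patch, translated to the origin. This gives (12) with $\tilde O(1+\max_js_\lambda(K_{S_j}))$ features, for data of any diameter.

## 4 Running Time

The cost of the feature map in Lemma 1 is polynomial in $q$. On a patch, however, the kernel can be replaced by one of low degree.

**Theorem 10.** *Under the hypothesis of Theorem 3, and given the patches, one can compute matrices $Z_j$ with $s$ columns in total time $\tilde O(\sum_i\operatorname{nnz}(x_i)+ns^2)$ such that (2) satisfies the conclusion of Theorem 3.*

*Proof.* Let $J=\lceil32q\rho^2\rceil$ and $q'=10J^2$. Both are $\operatorname{poly}(L)$. If $\theta\ge1$ or $q\le q'$, then $q\le\operatorname{poly}(L)$ and Algorithm 1 already has the stated cost.

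Otherwise fix a patch $S$, and expand around its sparsest point $a$. We have $S\subseteq B(a,2\rho)$. With $w_i=(x_i^Tu_a)^q$, compare
$$K_{il}=w_iw_l(1+\langle z_i,z_l\rangle)^q\qquad\text{and}\qquad K'_{il}=w_iw_l\Big(1+\frac q{q'}\langle z_i,z_l\rangle\Big)^{q'}$$
for $i,l\in S$. The coefficient of $\langle z_i,z_l\rangle^k$ in $K'$, divided by that in $K$, is $\prod_{b=0}^{k-1}\frac{1-b/q'}{1-b/q}$. This ratio lies in $[0,1]$, and for $k<J$ it is at least $1-J^2/(2q')=0.95$. By Lemma 2, the terms of $K_S$ with $k\ge J$ have trace at most $e^{-J}\operatorname{Tr}K\le\lambda/100$. Hence
$$K'\preceq K_S\qquad\text{and}\qquad K'+\lambda I\succeq0.95A_S .$$

In particular $s_\lambda(K')\le s_\lambda^{\rm loc}(K)$. Apply Lemma 1, in degree $q'$, to the rows $w_i(u_a+\sqrt{q/q'}\,z_i)^{\otimes q'}$. This gives (12) with 0.76 in place of 0.8, and the condition number remains below 3.

The vector $u_a+\sqrt{q/q'}\,z_i$ is a combination of $x_i$ and $x_a$, so it has at most $2\operatorname{nnz}(x_i)$ nonzeros. Each point lies in at most $L^5$ patches, and the time bound follows. ∎

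We next bound the cost of the entire solve. We use the following special case of [8, Theorem 4].

**(F3)** Suppose that a positive definite matrix of order $b$ has polynomially bounded condition number, and that all but its $k'$ largest eigenvalues are within a constant factor of the smallest. Given $k'$, a system in this matrix can be solved to inverse polynomial relative error in the energy norm, with high probability, in time $\tilde O(b^2+k'^{\,\omega})$.

Let $k$ be the number of eigenvalues of $K$ above $\lambda$. Let $k_{\rm loc}$ be the largest such number for a matrix $K_{B(a,\theta)}$. Then $k\le2s_\lambda$ and $k_{\rm loc}\le\min(k,2s_\lambda^{\rm loc})$.

**Theorem 11.** *Suppose $\operatorname{Tr}(K)/\lambda\le\operatorname{poly}(n)$. Given $G$ and $W$, one can find $\tilde c$ with $\|\tilde c-c\|_A\le\epsilon\|c\|_A$ in expected time*
$$\tilde O\big((n^2+k\,k_{\rm loc}^{\omega-1})\ln(2/\epsilon)\big).$$
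*The values $k$ and $k_{\rm loc}$ need not be known.*

*Proof.* Let $k_j\le k_{\rm loc}$ count the eigenvalues of $K_{S_j}$ above $4\lambda$. We first show that
$$\sum_jk_j\le4L^5k. \tag{13}$$
This is clear when $\theta\ge1$, so assume $\theta<1$.

Regard $\phi_i=W_{ii}\gamma(i)u_i^{\otimes p}$ as an element of the Hilbert space of square-integrable random vectors. The Gram matrix of these elements is $K$. Set $\Sigma=\sum_i\phi_i\phi_i^*$ and $\Sigma_j=\sum_{i\in S_j}\phi_i\phi_i^*$. We use three kinds of orthogonal projection:

- $P$, of rank $k$, projects onto the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$.
- $P_j$, of rank $k_j$, projects onto the eigenvectors of $\Sigma_j$ with eigenvalue above $4\lambda$.
- $Q_j$ multiplies by the indicator of the event that $B_{a^*}$ meets $S_j$.

Lemma 7 gives $\sum_jQ_j\preceq2L^5I$. Since $4\lambda P_j\preceq\Sigma_j\preceq\Sigma$, we have $\|(I-P)P_j\|\le1/2$. By (7),
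$$4\lambda\|(I-Q_j)P_j\|^2\le\sum_{i\in S_j}\|(I-Q_j)\phi_i\|^2\le nN^{-3}\operatorname{Tr}K\le\lambda/100 .$$
Every unit vector $v$ in the range of $P_j$ thus has $\|PQ_jv\|\ge\sqrt3/2-1/20>1/\sqrt2$. Hence $\operatorname{Tr}(PQ_jP)=\|PQ_j\|_F^2\ge k_j/2$. Summing over $j$ proves (13).

Next we solve one system on each patch to relative energy error 0.1. Patches of size at most $\sqrt n$ are solved directly, at total cost $O(n^2)$. On a larger patch the condition number is at most $N$, which is polynomial in the patch size. All but $k_j$ eigenvalues of $A_{S_j}$ lie in $[\lambda,5\lambda]$, so (F3) applies.

We run it with accuracy $0.1/N$ and guesses $k'=1,2,4,\dots$, making $O(\ln n)$ time-limited attempts for each guess. We stop when the relative Euclidean residual is at most $0.1/\sqrt N$. This certifies the desired error, and a successful attempt passes the test. If all attempts fail, which has probability at most $n^{-4}$, we solve directly. The expected cost over all patches is
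$$\tilde O\Big(n^2+\sum_j(|S_j|^2+k_j^\omega)\Big)=\tilde O(n^2+k\,k_{\rm loc}^{\omega-1}).$$

Finally, let $w$ be the current residual of (1). Compute in this way approximations $\tilde v_j$ to $v_j=(A_{S_j})^{-1}D_jw$, and add $\sum_jD_j\tilde v_j$ to the iterate. By (10) and (11), the new error is at most
$$\|M_0w-A^{-1}w\|_A+\Big\|\sum_jD_j(\tilde v_j-v_j)\Big\|_A\le(0.1+0.11)\|A^{-1}w\|_A .$$
Thus $O(\ln(2/\epsilon))$ steps suffice. ∎

The same bound holds for infinitely divisible kernels, with the neighborhoods of Corollary 9.

## 5 Lower Bounds

One family of examples shows that the form of the preconditioner had to change, and that the patches cannot be much smaller.

**Theorem 12.** *For large even $n$, let $x_i=(\cos(\pi i/n),\sin(\pi i/n))$, $q=2\lfloor n^2/(64\ln n)\rfloor$ and $\lambda=1/n$.*

1. *We have $s_\lambda(K)\ge n/10$ and $s_\lambda^{\rm loc}(K)=O(\ln^2n\,\ln\ln n)$.*
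2. *For every $\mu>0$ and every $Z$ with fewer than $n/9$ columns, preconditioning by $ZZ^T+\mu I$ gives condition number at least $n^{2/3}/2$.*
3. *There is an absolute constant $c_0>0$ with the following property. If $M$ is positive definite and $M_{il}=0$ whenever $\operatorname{dist}(i,l)>c_0\sqrt{L/q}$, then the condition number of $MA$ is at least $n^{1/3}$.*

*Proof.* Let $\zeta=\exp(2\pi\sqrt{-1}/n)$, and let $X+q/2$ be binomial with parameters $q$ and $1/2$. Then
$$K_{il}=\cos^q(\pi(i-l)/n)=\mathbb E\,\zeta^{X(i-l)}.$$
The unit Fourier vector $e_t$ is therefore an eigenvector of $K$, with eigenvalue $\sigma_t=n\Pr[X\equiv t\bmod n]$.

For $|t|\le n/16$, the de Moivre–Laplace estimate gives
$$\sigma_t\ge(1-o(1))\,n\sqrt{2/(\pi q)}\,e^{-2t^2/q}\ge n^{-1/3}.$$
For $n/4\le|t|\le n/2$, Hoeffding's inequality gives $\sigma_t\le2ne^{-n^2/(8q)}\le1/n$. So $A$ has at least $n/9$ eigenvalues that are at least $n^{-1/3}$, and at least $n/9$ that are at most $2/n$.

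The first group gives $s_\lambda\ge n/10$. Since $L=\Theta(\ln n)$, a ball of radius $\theta$ contains $O(1+n\theta)=O(\ln^2n\ln\ln n)$ points. This proves part 1.

For part 2, the span of the eigenvectors in each group contains a unit vector annihilated by $Z^T$. The quadratic form of the preconditioner equals $\mu$ on both vectors. The quadratic form of $A$ differs between them by a factor of at least $n^{2/3}/2$.

For part 3, scale $M$ so that $A^{-1}\preceq M\preceq\kappa A^{-1}$. Since $\sqrt{L/q}=\Theta(\ln n/n)$, the cyclic bandwidth of $M$ is at most a positive integer $b=O(c_0\ln n)$. Hence $e_t^*Me_t=\zeta^{-bt}P(\zeta^t)$ for a polynomial $P$ of degree at most $2b$. The eigenvalue bounds give
$$|P(-1)|\ge n/2,\qquad |P(\zeta^t)|\le\kappa n^{1/3}\quad\text{for }|t|\le n/16.$$

Interpolate $P$ at the nodes $\zeta^{j\lfloor n/(16b)\rfloor}$, $|j|\le b$. Nodes $j$ and $l$ are at distance at least $|j-l|/(8b)$. At $-1$, each Lagrange basis polynomial therefore has modulus at most $(16b)^{2b}/(b!)^2\le(16e)^{2b}$. It follows that
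$$n/2\le(2b+1)(16e)^{2b}\kappa n^{1/3}.$$
For small enough $c_0$, this forces $\kappa\ge n^{1/3}$. ∎

Patches of radius $t$ produce a matrix $M$ that vanishes beyond distance $2t$. By part 3, the radius in Definition 1 is thus optimal up to the factor $O(\ln n\ln L)$, even if the systems on the patches are solved exactly.

## 6 Conclusions

A low-rank approximation of a kernel matrix must pay for the statistical dimension of the whole data set. We have shown that a preconditioner only has to pay for that of one neighborhood, whose radius is a polylogarithmic multiple of the kernel's length scale. This holds for arbitrary data, and it preserves the iteration bound of [2].

The result has three limitations. It gives no gain when all the data lie in one neighborhood, as happens for constant degree. Our constant $C_0$ is far too large for practical use, and we have not tested the method experimentally. Each PCG iteration also still multiplies by the full kernel matrix. We leave open how much of the factor $\ln n\ln L$ in the radius is necessary in high dimension.
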